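\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\asinh}{arcsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond the slow rate: feature learning by reweighted least squares\\ for arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted least squares is a standard way to train linear diagonal networks, and it is often described as feature learning. Existing recovery guarantees assume well-conditioned covariates, for which the Lasso already attains optimal rates. We prove that reweighting learns features for \emph{every} design, and that the learned features improve on the rates of the Lasso. The design and the support are arbitrary. We assume only that the $k$ nonzero coefficients are bounded numbers plus small independent Gaussian perturbations. A polynomial-time batched algorithm then has prediction error $\widetilde O(kN^{-3/4+\varepsilon})$ from $N$ samples, whereas the Lasso can have error of order $kN^{-1/2}$. For noiseless Gaussian covariates with condition number $\kappa$, it recovers the signal from $\widetilde O(k\kappa^{1/3+\varepsilon})$ samples, whereas basis pursuit can need order $k\kappa$. With $r$ signals on a common support, the two exponents become $1-\frac1{2r+2}$ and $\frac1{2r+1}$. Logarithmically many signals give the rates of exhaustive search, up to logarithmic factors.
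\end{abstract}

\section{Introduction}

In sparse linear regression, a $k$-sparse vector $\theta^*\in\R^d$ is to be estimated from
\begin{equation}\label{eq:model}
y=\Phi\theta^*+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),
\end{equation}
where the columns of $\Phi\in\R^{N\times d}$ have norm at most $\sqrt N$. For every design, exhaustive search over supports has prediction error $\frac1N\|\Phi(\hat\theta-\theta^*)\|_2^2$ of order $\sigma^2k\log(d)/N$ \cite{rwy11}. The Lasso attains this \emph{fast rate} under a restricted eigenvalue condition \cite{brt}. For a general design it attains only the \emph{slow rate} $\sigma\|\theta^*\|_1\sqrt{\log(d)/N}$ \cite{fs,dhl}. There is a similar gap without noise. For Gaussian covariates whose covariance has condition number $\kappa$, order $k$ samples determine $\theta^*$, while the guarantee for $\ell_1$ minimization requires order $\kappa k\log d$ \cite{rwy10}. How much of these gaps can be closed in polynomial time is a basic open question.

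One natural attempt is to learn a better representation of the covariates. The simplest model that does so is the \emph{linear diagonal neural network} (LDNN) $\theta=u\odot v$, in which the inner weights $v$ rescale the features. Many training methods for this model alternate a weighted least-squares step with a reweighting step,
\begin{equation}\label{eq:irls}
u\leftarrow\argmin_{u}\ \|y-X(u\odot v)\|_2^2+\lambda\|u\|_2^2,\qquad v\leftarrow\psi(u,v).
\end{equation}
They include iteratively reweighted least squares (IRLS) \cite{ddfg}, alternating minimization \cite{hoff}, and linear recursive feature machines (lin-RFM) \cite{rbd}. Kaushik, Romberg and Muthukumar \cite{krm} ran \eqref{eq:irls} on a sequence of batches and computed its exact high-dimensional trajectory. They found that the weights learned on one batch make the next batch much more useful. Their covariates are isotropic Gaussian, so the Lasso is already rate-optimal in their setting. This leaves the following questions.
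\begin{itemize}
\item What do the weights learn when the covariates are so correlated that the support cannot be identified?
\item Can feature learning across batches improve the \emph{rate} of estimation?
\item How many rounds of feature learning can one signal support?
\end{itemize}
We study these questions in the spirit of smoothed analysis \cite{st}. An adversary chooses the design, the support and the coefficients. Each nonzero coefficient then receives a Gaussian perturbation of size $\rho$. Our algorithm solves for the fixed point of \eqref{eq:irls} on each batch, samples features in proportion to their weights, and leaves those features unpenalized in all later batches.

\paragraph{Contributions:} We prove the following results, which are summarized in Table~\ref{tab:rates}.

\textbf{(1)} For every design, the span of the sampled features nearly contains the individual true features, although the algorithm observes only one linear combination of them. With $O(kQ/\rho)$ sampled features, the root mean square distance is $\widetilde O(Q^{-1+\varepsilon})$ (Theorem~\ref{thm:main}).

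\textbf{(2)} This gives prediction error $\widetilde O(kN^{-3/4+\varepsilon})$ and exact recovery from $\widetilde O(k\kappa^{1/3+\varepsilon})$ samples (Theorem~\ref{thm:rates}). To our knowledge, these are the first polynomial improvements over the slow rate and over the linear dependence on $\kappa$ that hold in polynomial time for all designs, supports and sparsity levels. The perturbation does not give the Lasso either improvement (Proposition~\ref{prop:lasso}).

\textbf{(3)} Each further signal on the same support improves both exponents. With logarithmically many signals, the fast rate holds for every design up to logarithmic factors, and the dependence on $\kappa$ becomes logarithmic (Theorem~\ref{thm:multi}).

\begin{table}[t]
\caption{Guarantees for arbitrary designs and supports. Here $\sigma$ and $\rho$ are constants, $N$ counts samples per signal, and logarithmic factors are omitted.}
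\label{tab:rates}
\centering
\begin{tabular}{llll}
\toprule
Method & Time & Prediction error & Samples for exact recovery\\
\midrule
Lasso, basis pursuit & polynomial & $kN^{-1/2}$ & $k\kappa$\\
This paper, one smoothed signal & polynomial & $kN^{-3/4+\varepsilon}$ & $k\kappa^{1/3+\varepsilon}$\\
This paper, $r$ smoothed signals & polynomial & $kN^{-1+1/(2r+2)+\varepsilon}$ & $k\kappa^{1/(2r+1)+\varepsilon}$\\
This paper, logarithmic $r$ & polynomial & $kN^{-1}$ & $k$\\
Exhaustive search & $d^{O(k)}$ & $kN^{-1}$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{IRLS and linear diagonal networks:} Recovery guarantees for IRLS rest on the null space property \cite{ddfg,kms}, under which $\ell_1$ minimization also succeeds. The fixed points of lin-RFM are characterized in \cite{rbd}, and trajectories of reweighting algorithms are analyzed in \cite{krm,cklr}. The reweighting function we use corresponds to the hyperbolic entropy \cite{ghs}, which also describes the implicit bias of gradient flow on LDNNs \cite{wood}. We take the batched viewpoint from \cite{krm}. Our algorithm is not an instance of their iteration, because it adds a sampling step and a projection step.

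\noindent
\textbf{Sparse regression with ill-conditioned designs:} For worst-case coefficients, there are slow-rate lower bounds for local minima of coordinate-separable M-estimators \cite{zwj17}. There are also conditional lower bounds for polynomial-time estimators with $k$-sparse output \cite{zwj14}, and evidence of hardness for general efficient estimators \cite{bdt,kkmr24}. Kelner, Koehler, Meka and Rohatgi improve on the Lasso for covariances with special structure: low treewidth, few outlying eigenvalues, or a few latent factors \cite{kkmr21,kkmr23,kkmr24}.

The closest result is that of Chandrasekaran, Meka and Stavropoulos \cite{cms}. They allow any design and any coefficients, but require a uniformly random \emph{support}. They build a preconditioner without using the labels and leave roughly $k^2$ features unpenalized. Their dependence on the condition number is much milder than our single-signal bound. We allow every support, our bounds are linear in $k$, and the labels determine which features are left unpenalized. Neither result implies the other.

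\noindent
\textbf{Signals with a common support:} Fast rates for the multi-task Lasso assume restricted eigenvalues \cite{lpvt}, and average-case analyses of joint recovery assume incoherence or restricted isometry \cite{er}. In the noiseless case, subspace methods avoid such conditions when there are at least $k$ signals and a shared design \cite{de}. The number of signals we need does not grow with $k$.

\noindent
\textbf{Techniques:} Differentiating a fit with respect to the response and integrating by parts is the standard way to compute degrees of freedom \cite{tt}. We apply it in the direction of a true feature. The sampling step is Maurey's empirical method \cite{pisier}, repeated on residuals as in adaptive column sampling \cite{dv}. Our control of adaptivity follows the proof of the van Trees inequality \cite{gl}, and is related to information bounds in adaptive data analysis \cite{rz}. Lemma~\ref{lem:final}(b) adapts Oliveira's transfer principle \cite{oliv}.

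\section{Background and formulation}\label{sec:setup}

\textbf{Notation:} Throughout, $d\ge2$ and $L=\log(2d)$. The letters $C$ and $c$ denote positive universal constants, and constants with subscripts may depend on those subscripts. For $\Sigma\succeq0$ we write $\|h\|_\Sigma^2=h^\top\Sigma h$. The distance from feature $j$ to the span of a set $A\subseteq[d]$ of features is
\[
\Delta_j(A)=\min\{\|e_j-h\|_\Sigma:\ h\text{ is supported on }A\}.
\]
For $a>0$, the hyperbolic entropy is $H_a(x)=\int_0^x\asinh(z/a)\,dz$.

\textbf{Formulation:} We observe batches $(X^{(t)},y^{(t)})\in\R^{n\times d}\times\R^n$, $t=0,1,\dots$, with
\[
y^{(t)}=X^{(t)}\theta^*+\nu\xi^{(t)}.
\]
The $\xi^{(t)}$ are independent standard Gaussian vectors, independent of $\theta^*$. The raw data have been divided by $\sqrt n$, so $\nu=\sigma/\sqrt n\ge0$. The designs are deterministic. Random designs are handled by conditioning on them.

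The algorithm maintains a set $A_t$ of unpenalized features, starting from $A_0=\emptyset$. Write $x_1,\dots,x_d$ for the columns of $X^{(t)}$. Step $t$ has three parts.
\begin{itemize}
\item \textbf{Project.} Let $P$ be the orthogonal projector onto $\spn\{x_j:j\in A_t\}^\perp$. Put $b_j=\|Px_j\|_2$ and $z_j=Px_j/b_j$, with $z_j=0$ if $b_j=0$. Let $Z$ have columns $z_j$.
\item \textbf{Reweight.} Compute
\begin{equation}\label{eq:fit}
\alpha=\argmin_{\alpha\in\R^d}\ \frac12\|y^{(t)}-Z\alpha\|_2^2+\lambda_t\sum_{j=1}^dH_{a_t}(\alpha_j),
\qquad w_j=\sqrt{\alpha_j^2+a_t^2}.
\end{equation}
\item \textbf{Sample.} Draw independent counts $M_j^{(t)}\sim\mathrm{Poisson}(w_j/\lambda_t)$. Set $A_{t+1}=A_t\cup\{j:M_j^{(t)}>0\}$.
\end{itemize}
The vector $\alpha=u\odot v$ is the fixed point of \eqref{eq:irls} on the design $Z$ with $\psi(u,v)^2=uv/\asinh(uv/a_t)$; see Appendix~\ref{app:solve}. In LDNN terms, adding $j$ to $A_t$ sends its inner weight to infinity.

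The tuning parameters are an integer $T\ge1$ and an oversampling factor $Q\ge1$. Put
\[
\Lambda=8L\sqrt T,\qquad \gamma=1-2^{-T}.
\]
With $\rho$ the perturbation size in Assumption~\ref{as:signal} below and $\tau=t\bmod T$, the schedule is
\begin{equation}\label{eq:schedule}
B_0=1,\qquad \lambda_t=\frac{\Lambda\rho B_t}{Q},\qquad a_t=\frac{B_t}{d},\qquad B_{t+1}=\Lambda\,Q^{-2^{-\tau-1}}B_t .
\end{equation}
We run steps $t=0,\dots,T-1$, but stop before step $t$ if $\lambda_t<\nu$. The output $A$ is the last set computed. The schedule is deterministic and does not depend on $k$.

Finally, we take one more batch $(X,y)$, compute the $b_j$ from $X$ and $A$, and return
\begin{equation}\label{eq:final}
\hat\theta\in
\begin{cases}
\argmin_\theta\ \frac12\|y-X\theta\|_2^2+\mu\sum_jb_j|\theta_j|,\quad \mu=\nu\sqrt{2\log(200d)},&\text{if }\nu>0,\\[2pt]
\argmin_\theta\ \{\sum_jb_j|\theta_j|:\ X\theta=y\},&\text{if }\nu=0.
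\end{cases}
\end{equation}
A feature close to the learned span is penalized lightly in \eqref{eq:final}, even if it was never sampled.

\section{A feature-learning guarantee for arbitrary designs}

We need two assumptions. The first says that the batches have comparable geometry. It places no restriction on what that geometry is.

\begin{assumption}\label{as:design}
There are $\Sigma\succeq0$ with $\Sigma_{jj}\le1$ for all $j$, and $s\in\{2,3,\dots\}\cup\{\infty\}$, such that every batch satisfies
\[
\tfrac12\|h\|_\Sigma^2\le\|X^{(t)}h\|_2^2\le2\|h\|_\Sigma^2\qquad\text{for all $s$-sparse }h.
\]
\end{assumption}

If all batches share one design $X$ with columns of norm at most one, this holds with $\Sigma=X^\top X$ and $s=\infty$. For fresh Gaussian covariates with any covariance $\Sigma$, it holds with high probability once $n\ge CsL$. The matrix $\Sigma$ may be singular, and the algorithm does not know it.

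\begin{assumption}\label{as:signal}
The signal is supported on a fixed set $S$ of size $k$. For $i\in S$, $\theta^*_i=\bar\theta_i+\rho G_i$, where $|\bar\theta_i|\le1$, $0<\rho\le1$, and the $G_i$ are independent standard Gaussians.
\end{assumption}

Both $S$ and $\bar\theta$ may be chosen with full knowledge of the designs. Our main technical result is proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:design} and~\ref{as:signal}, the output $A$ satisfies
\begin{equation}\label{eq:guarantee}
\E\min\{|A|,s\}\le m,\qquad
\E\Big[\one\{|A|<s\}\,\frac1k\sum_{i\in S}\Delta_i(A)^2\Big]\le B^2,
\end{equation}
where $m=CTkQ/\rho$ and $B=\max\{\Lambda^TQ^{-\gamma},\ \nu Q/(\Lambda\rho)\}$.
\end{theorem}

The set $A$ need not intersect $S$. The theorem says that the selected features, whichever they are, approximate the true features one by one.

The Lasso shows why this should be so. Hold everything fixed except $\theta_i^*$. The inner product of $x_i$ with the Lasso residual always lies in $[-\lambda,\lambda]$. Its derivative in $\theta^*_i$ is the squared distance from $x_i$ to the span of the active features. That squared distance therefore integrates to at most $2\lambda$, so it is small for most values of $\theta^*_i$. No property of the design enters.

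Two difficulties remain. First, the active set of the Lasso can be very large. The smooth penalty and the sampling step remove this problem. Second, after one step the set $A_t$ depends on $\theta^*$, so the perturbation is no longer fresh. We control this dependence through the Fisher information that the counts carry about $\theta_i^*$.

One quantity governs both issues. Let $\cE_i$ be the optimal value of the weighted ridge regression of $Px_i$ on $Z$. We show that $\cE_i$ is a derivative in $\theta_i^*$, that the expected squared distance after the step is at most $\lambda_t\cE_i$, and that the information released by the step is at most $\cE_i/\lambda_t$. The schedule \eqref{eq:schedule} balances the last two bounds. Up to logarithms, successive steps reduce the distance by the factors $Q^{1/2},Q^{1/4},Q^{1/8},\dots$.

\subsection{Application to sparse linear regression}

Theorem~\ref{thm:main} gives the following rates for the two standard models.

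\begin{theorem}\label{thm:rates}
Fix $\varepsilon\in(0,1/2)$ and let $\theta^*$ satisfy Assumption~\ref{as:signal}. In each setting below, the algorithm of Section~\ref{sec:setup} with suitable $T$ and $Q$ runs in polynomial time and succeeds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] \emph{Any fixed design.} In model \eqref{eq:model}, suppose that $\nu_0=\sigma/\sqrt N\in(0,\rho]$. Then
\[
\frac1N\|\Phi(\hat\theta-\theta^*)\|_2^2\le C_\varepsilon L^{C_\varepsilon}\,k\,\nu_0\Big(\frac{\nu_0}{\rho}\Big)^{1/2-\varepsilon}.
\]
\item[(b)] \emph{Any covariance.} Let $\sigma=0$, and let the rows of $\Phi$ be i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\theta^*$. Suppose that $\Sigma_{jj}\le1$, $\Sigma\succeq I/\kappa$ and $\rho\kappa\ge1$. Then $\hat\theta=\theta^*$ provided that
\[
N\ge C_\varepsilon L^{C_\varepsilon}\,\frac k\rho\,(\rho\kappa)^{1/3+\varepsilon}.
\]
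\end{enumerate}
The probability is over the perturbation, the data and the sampling. The algorithm is given $\rho$ and, respectively, $\sigma$ or $\kappa$.
\end{theorem}

Very small perturbations already help. Up to logarithms, the Lasso bounds are $k\nu_0$ and $k\kappa$. Part (a) gains a power of $\rho/\nu_0$, and part (b) gains a power of $\rho\kappa$.

The gain comes from the learned features. The next proposition, a variant of the examples in \cite{fs,dhl}, shows that the Lasso bounds are tight up to logarithms on an open set of coefficient vectors.

\begin{proposition}\label{prop:lasso}
Let $k$ be a multiple of $4$, let $p\ge4$ be an integer, and let $d=k(p+4)/4$. There are $\Sigma\succeq I/(2p+2)$ with unit diagonal and a set $S$ of size $k$ such that the following hold for every $\theta^*$ supported on $S$ with $\min_{i\in S}\theta_i^*\ge1/2$.
\begin{enumerate}
\item[(a)] If $\Phi^\top\Phi=N\Sigma$ and $p=\lceil1/\nu_0\rceil$, then the Lasso has expected prediction error at least $ck\nu_0$, for any data-dependent choice of its penalty level.
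\item[(b)] If $\sigma=0$, the rows of $\Phi$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and $N\le kp/8$, then basis pursuit fails with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\section{Several signals and the benefits of shared features}\label{sec:multi}

Our bound for one signal stops improving because the algorithm gradually learns the perturbation. A new signal on the same support brings a fresh perturbation, while the features learned so far remain useful. This happens when the batches come from related tasks, or when the coefficients drift over time.

Suppose there are $r$ signals $\theta^{(1)},\dots,\theta^{(r)}$. Each satisfies Assumption~\ref{as:signal} with the same $S$ and $\rho$, and their perturbations are independent. Their means may be equal or different. We run the same algorithm for $t=0,\dots,rT-1$. The $T$ batches of round $\ell$, namely $t=(\ell-1)T,\dots,\ell T-1$, are generated by $\theta^{(\ell)}$.

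\begin{theorem}[Generalization to $r$ signals]\label{thm:multi}
Under Assumption~\ref{as:design}, the output satisfies \eqref{eq:guarantee} with
\[
m=CrTkQ/\rho,\qquad B=\max\big\{(\Lambda^TQ^{-\gamma})^r,\ \nu Q/(\Lambda\rho)\big\}.
\]
Consequently, given $N$ samples of each signal, the following hold in polynomial time for each $\ell$, with probability at least $0.9$.
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:rates}(a), with a common design and independent noise, the prediction error for $\theta^{(\ell)}$ is at most
\[
C_{\varepsilon,r}L^{C_{\varepsilon,r}}\,k\,\nu_0(\nu_0/\rho)^{\frac r{r+1}-\varepsilon}.
\]
If $r=\lceil\log_2(2/\nu_0)\rceil$, it is at most $C\sigma^2krL^2/(\rho N)$.
\item[(b)] In the setting of Theorem~\ref{thm:rates}(b), with independent covariates for each signal, $\theta^{(\ell)}$ is recovered exactly if
\[
N\ge C_{\varepsilon,r}L^{C_{\varepsilon,r}}\,\frac k\rho\,(\rho\kappa)^{\frac1{2r+1}+\varepsilon}.
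\]
If $r=\lceil\log_2(2\kappa)\rceil$, then $N\ge CkrL^3/\rho$ suffices.
\end{enumerate}
\end{theorem}

When $r\ll k$, the observed responses span only a small part of the space generated by the true features. The algorithm nevertheless approximates all $k$ of these features, with an error that decays geometrically in $r$. In part (b), the learned set even allows exact recovery of \emph{every} vector supported on $S$ from one further batch (Lemma~\ref{lem:final}).

\section{Conclusion}

We showed that reweighted least squares learns the span of the relevant features without any condition on their correlations, once the coefficients are slightly perturbed. Carrying these features across batches improves the exponent of the slow rate and the exponent of the condition number. With logarithmically many signals, it removes both gaps up to logarithms.

We do not obtain the fast rate from a single signal, and we do not know whether the exponents $3/4$ and $1/3$ can be improved in polynomial time. In our analysis, every reduction of the squared distance is accompanied by a proportional growth of the Fisher information. A better exponent would seem to require a way to select features that reveals less about the coefficients. It also remains open whether a purely entrywise reweighting rule, without projections, can achieve similar gains.

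\begin{thebibliography}{99}\small
\bibitem{brt} P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.
\bibitem{bdt} R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024.
\bibitem{cms} G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{cklr} A. Cheng, B. Kiani, Y. Lu, A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.
\bibitem{dhl} A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 2017.
\bibitem{ddfg} I. Daubechies, R. DeVore, M. Fornasier, C. S. G\"unt\"urk. Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm. Pure Appl. Math.}, 2010.
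\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{de} M. Davies, Y. Eldar. Rank awareness in joint sparse recovery. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{dv} A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. \emph{RANDOM}, 2006.
\bibitem{er} Y. Eldar, H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{fs} R. Foygel, N. Srebro. Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373, 2011.
\bibitem{ghs} U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{gl} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
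\bibitem{hoff} P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. \emph{Comput. Statist. Data Anal.}, 2017.
\bibitem{krm} C. Kaushik, J. Romberg, V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769, 2024.
\bibitem{kkmr21} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.
\bibitem{kkmr23} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS}, 2023.
\bibitem{kkmr24} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem{kms} C. K\"ummerle, C. Mayrink Verdun, D. St\"oger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. \emph{NeurIPS}, 2021.
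\bibitem{fission} J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{lpvt} K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 2011.
\bibitem{oliv} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem{rbd} A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. arXiv:2401.04553, 2024.
\bibitem{rwy10} G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR}, 2010.
\bibitem{rwy11} G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inf. Theory}, 2011.
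\bibitem{rz} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{st} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{tt} R. J. Tibshirani, J. Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 2012.
\bibitem{wendel} J. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 1962.
\bibitem{wood} B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{zwj14} Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\bibitem{zwj17} Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 2017.
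\end{thebibliography}

\appendix

\section{Proof of main results}\label{app:proofs}

\subsection{Notation and background}

Within one step we drop the index $t$ and write
\[
g_j=\asinh(\alpha_j/a),\qquad \pi_j=w_j/\lambda,
\]
so that $w_j=a\cosh g_j$. For a quantity that depends on the response $y$, the symbol $\partial_i$ denotes its derivative as $y$ moves in the direction $x_i$, with $A_t$ held fixed. This is its partial derivative in the $i$th coefficient of the signal. The central quantity is
\begin{equation}\label{eq:energy}
\cE_i=\min_{\delta\in\R^d}\Big\{\frac1\lambda\|Px_i-Z\delta\|_2^2+\sum_{j=1}^d\frac{\delta_j^2}{w_j}\Big\}.
\end{equation}
We use three standard facts.

\emph{(F1) Splitting the noise} \cite{fission}. Let $\xi,\eta_1,\dots,\eta_q$ be independent standard Gaussian vectors, and let $\bar\eta$ be the average of the $\eta_t$. The vectors $\xi+\sqrt q(\eta_t-\bar\eta)$ are independent $\mathcal N(0,qI)$, as their covariances show. Hence one observation of \eqref{eq:model} yields $q$ batches with the common design $\Phi/\sqrt N$ and noise level $\nu=\nu_0\sqrt q$.

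\emph{(F2) Gaussian designs.} For $s\le n$, the singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite{ds}. Take $x=\sqrt n/8$ and a union bound over at most $d^s$ supports. It follows that if $n\ge CsL$, then up to $s$ batches of $\mathcal N(0,\Sigma)$ covariates satisfy Assumption~\ref{as:design} simultaneously, with probability at least $0.99$.

\emph{(F3) Wendel's theorem} \cite{wendel}. The probability that $q$ independent standard Gaussian vectors in $\R^N$ lie in a common open half-space through the origin is $\mathbb P(\mathrm{Bin}(q-1,\frac12)\le N-1)$. This is at most $1/2$ when $N\le q/2$.

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:rates} and \ref{thm:multi}}

\begin{proof}[Proof of the bounds \eqref{eq:guarantee}]
We treat general $r$. Theorem~\ref{thm:main} is the case $r=1$. Let $I_t=\one\{|A_t|<s\}$, which is nonincreasing in $t$, and define
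\[
\beta_t^2=\frac1k\sum_{i\in S}\E\big[I_t\Delta_i(A_t)^2\big],\qquad
D_t=\frac1k\sum_{i\in S}\E\big[I_t\cE_i^{(t)}\big],\qquad
\Gamma_\tau=\frac{Q^{1-2^{-\tau}}}{\rho}.
\]
The sequence $\Gamma_\tau$ is nondecreasing, with $\Gamma_0=1/\rho\ge1$ and $\Gamma_{\tau+1}^2=\Gamma_\tau Q/\rho$. We prove by induction that every executed step $t$ satisfies
\begin{equation}\label{eq:induct}
D_t\le\tfrac12\Lambda B_t\Gamma_\tau\qquad\text{and}\qquad\beta_{t+1}\le B_{t+1},\qquad\text{where }\tau=t\bmod T.
\end{equation}
Note that $\beta_0\le1=B_0$, because $\Sigma_{ii}\le1$.

Fix an executed step $t$ and assume \eqref{eq:induct} for all earlier steps. Then $\beta_t\le B_t$. When $I_t=1$, vectors supported on $A_t\cup\{i\}$ are $s$-sparse, so Assumption~\ref{as:design} gives $b_i^2\le2\Delta_i(A_t)^2$. Hence
\begin{equation}\label{eq:b}
\frac1k\sum_{i\in S}\E[I_tb_i^2]\le2B_t^2 .
\end{equation}

\paragraph{Step 1: The information released so far.}
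Let $t_0=t-\tau$ be the first step of the current round, and let $\theta=\bar\theta+\rho G$ be its signal. Condition on all noise vectors, and on the signals and counts of earlier rounds. These are independent of $\theta$. Let $M=(M^{(t_0)},\dots,M^{(t-1)})$. The conditional joint density of $(\theta_S,M)$ is
\[
f(\theta_S,M)=f_0(\theta_S)\prod_{u=t_0}^{t-1}\prod_{j=1}^d\frac{e^{-\pi_j^{(u)}}\big(\pi_j^{(u)}\big)^{M_j^{(u)}}}{M_j^{(u)}!},
\]
where $f_0$ is the Gaussian density of $\theta_S$. Each rate $\pi_j^{(u)}$ depends on $\theta_S$ and on the counts before step $u$. It is positive, and it is smooth in $\theta_S$ by Lemma~\ref{lem:step}. For $i\in S$, the score is
\[
U_i=\partial_i\log f=-\frac{G_i}{\rho}+\sum_{u=t_0}^{t-1}Y_{i,u},\qquad
Y_{i,u}=\sum_j\big(M_j^{(u)}-\pi_j^{(u)}\big)\,\partial_i\log\pi_j^{(u)}.
\]
Given $\theta$ and the counts before step $u$, the variable $Y_{i,u}$ has mean zero. By Lemma~\ref{lem:step}(ii), its conditional variance is
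\[
\sum_j\pi_j^{(u)}\big(\partial_i\log\pi_j^{(u)}\big)^2\le\cE_i^{(u)}/\lambda_u .
\]
On $\{I_t=1\}$ we have $U_i=-G_i/\rho+\sum_uI_uY_{i,u}$. The terms of this last expression are orthogonal in $L^2$, because $I_u$ is determined before step $u$. Removing the conditioning, we obtain
\begin{equation}\label{eq:info}
\frac1k\sum_{i\in S}\E[I_tU_i^2]\le\frac1{\rho^2}+\sum_{u=t_0}^{t-1}\frac{D_u}{\lambda_u}
\le\Gamma_0^2+\sum_{\tau'=0}^{\tau-1}\frac{\Gamma_{\tau'}Q}{2\rho}
\le\sum_{\tau'=0}^{\tau}\Gamma_{\tau'}^2\le T\,\Gamma_\tau^2 .
\end{equation}
The second inequality uses \eqref{eq:induct} and \eqref{eq:schedule}.

\paragraph{Step 2: Integration by parts.}
Keep the conditioning of Step 1. For $i\in S$, define
\[
F_i=I_t\,b_i\max\{-L,\min\{g_i,L\}\},
\]
where $b_i$ and $g_i$ belong to step $t$. For fixed $M$, the factors $I_t$ and $b_i$ do not depend on $\theta$. By Lemma~\ref{lem:step}(i), $F_i$ is bounded and Lipschitz in $\theta_i$, uniformly in $M$, and
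\[
\partial_iF_i\ge I_t\,\cE_i\,\one\{|g_i|<L\}\qquad\text{almost everywhere.}
\]
Since $f\le f_0$, the product $F_if$ tends to zero as $\theta_i\to\pm\infty$. Its derivative $(\partial_iF_i+F_iU_i)f$ is integrable, because $I_tU_i\in L^2$. Integrating over $\theta_S$ and summing over $M$ gives
\[
\E[\partial_iF_i]=-\E[F_iU_i]\le L\,\E\big[I_tb_i|U_i|\big].
\]
On the remaining event $|g_i|\ge L$, we have $w_i\ge a_te^L/2=B_t$, so $\cE_i\le b_i^2/B_t$ by Lemma~\ref{lem:step}(i). We add the two contributions, average over $i\in S$, and apply Cauchy--Schwarz with \eqref{eq:b} and \eqref{eq:info}:
\[
D_t\le L\cdot\sqrt2B_t\cdot\sqrt T\,\Gamma_\tau+2B_t\le4L\sqrt T\,B_t\Gamma_\tau=\tfrac12\Lambda B_t\Gamma_\tau .
\]
This is the first inequality in \eqref{eq:induct}.

\paragraph{Step 3: Closing the induction.}
When $I_{t+1}=1$, Assumption~\ref{as:design} for batch $t$ gives
\[
\Delta_i(A_{t+1})^2\le2\dist\big(x_i,\spn\{x_j:j\in A_{t+1}\}\big)^2 .
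\]
Since $I_{t+1}\le I_t$, Lemma~\ref{lem:step}(iii) yields
\[
\beta_{t+1}^2\le2\lambda_tD_t\le\frac{\Lambda\rho B_t}{Q}\cdot\Lambda B_t\Gamma_\tau=\Lambda^2Q^{-2^{-\tau}}B_t^2=B_{t+1}^2 .
\]
This proves \eqref{eq:induct}. If all steps are executed, the last value of the schedule is $B_{rT}=(\Lambda^TQ^{-\gamma})^r$. If the algorithm stops before step $t$, then $\lambda_t<\nu$, which means $B_t<\nu Q/(\Lambda\rho)$. The second bound in \eqref{eq:guarantee} follows in both cases.

\paragraph{Step 4: The number of sampled features.}
Consider an executed step $t$, so that $\lambda_t\ge\nu$. The noise $\xi^{(t)}$ is independent of $A_t$ and of the current signal $\theta$. Lemma~\ref{lem:mass} therefore gives
\[
\E\Big[I_t\sum_jw_j\Big]\le9B_t+\sum_{i\in S}\E\big[I_tH_{a_t}(b_i\theta_i)\big].
\]
For $z\ge0$ we have $\asinh z\le\log(1+2z)$ and $\log(1+z)\le\sqrt z$. Hence
\[
H_{a_t}(x)\le|x|\log\big(1+2d|x|/B_t\big)\le L|x|+|x|^{3/2}B_t^{-1/2}.
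\]
We also have $\E\theta_i^2\le2$ and $\E\theta_i^6\le C$. By \eqref{eq:b} and H\"older's inequality with exponents $(2,2)$ and $(4/3,4)$,
\[
\frac1k\sum_{i\in S}\E\big[I_tb_i|\theta_i|\big]\le2B_t,\qquad
\frac1k\sum_{i\in S}\E\big[I_t(b_i|\theta_i|)^{3/2}\big]\le CB_t^{3/2}.
\]
It follows that $\E[I_t\sum_jM_j^{(t)}]\le CkLB_t/\lambda_t\le CkQ/\rho$. Finally, $\min\{|A|,s\}\le\sum_tI_t\sum_jM_j^{(t)}$, and there are at most $rT$ steps. This gives the first bound in \eqref{eq:guarantee}.
\end{proof}

\begin{proof}[Proof of the rates in Theorems~\ref{thm:rates} and~\ref{thm:multi}]
Theorem~\ref{thm:rates} is the case $r=1$. Each signal supplies $T+1$ batches: $T$ for its round and one for its final fit \eqref{eq:final}. The running time is discussed in Appendix~\ref{app:solve}.

(a) Form the batches by (F1). Then $\nu=\nu_0\sqrt{T+1}$, and Assumption~\ref{as:design} holds with $s=\infty$. By Lemma~\ref{lem:final}(a) and $\sqrt L\le\Lambda$, with probability at least $0.9$ the prediction error is at most
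\begin{equation}\label{eq:pred}
Ck\Big(\frac{rT\nu^2Q}{\rho}+\nu\sqrt L\,\big(\Lambda^TQ^{-\gamma}\big)^r\Big).
\end{equation}
Take $Q=(\rho/\nu_0)^{1/(1+\gamma r)}\ge1$. Then
\[
\nu_0^2Q/\rho=\nu_0Q^{-\gamma r}=\nu_0(\nu_0/\rho)^{\gamma r/(1+\gamma r)} .
\]
Choosing $T=T(\varepsilon,r)$ with $\frac{\gamma r}{1+\gamma r}\ge\frac r{r+1}-\varepsilon$ gives the first claim.

For the second claim, take $T=1$ and $Q=4\Lambda^2=256L^2$, so that $\Lambda^TQ^{-\gamma}=1/2$. Since $2^{-r}\le\nu_0$, the bound \eqref{eq:pred} is at most $CkrL^2\nu_0^2/\rho$.

(b) Let $s$ be the least even integer that is at least $100m+1000\kappa kB^2$. Split the samples of each signal into $T+1$ batches of size $n\ge CsL$. By (F2), Assumption~\ref{as:design} holds with probability at least $0.99$. Conditionally on the designs, Lemma~\ref{lem:final}(b) gives exact recovery with probability at least $0.94$. It therefore suffices that
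\[
N\ge CTLk\Big(\frac{rTQ}{\rho}+\kappa\big(\Lambda^TQ^{-\gamma}\big)^{2r}\Big).
\]
Take $Q=(\rho\kappa)^{1/(1+2\gamma r)}\ge1$, so that $\kappa Q^{-2\gamma r}=Q/\rho$. Choosing $T$ with $\frac1{1+2\gamma r}\le\frac1{2r+1}+\varepsilon$ gives the first claim. For the second, take $T=1$ and $Q=256L^2$, and use $\kappa4^{-r}\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lasso}}

\begin{proof}
We use $k/4$ mutually orthogonal copies of the following block. Let $e_1,\dots,e_4,f_1,\dots,f_p$ be orthonormal, and put $\bar e=(e_1+\dots+e_4)/2$. The true features are $e_1,\dots,e_4$. The other features are $(\bar e+f_j)/\sqrt2$ for $j\le p$. Let $\Sigma$ be the Gram matrix of all the features.

The vector $\sum_iV_ie_i+\sum_jF_jf_j$ has coefficient $\sqrt2F_j$ on the $j$th false feature, and coefficient $V_i-\frac12\sum_jF_j$ on the $i$th true feature. The squares of these coefficients sum to at most $2\|V\|_2^2+(2p+2)\|F\|_2^2$. Hence $\Sigma\succeq I/(2p+2)$.

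(a) Identify the columns of $\Phi/\sqrt N$ with these features. Fix a block and a penalty level $\lambda\ge0$, and let $(V,F)$ be the coordinates of the Lasso fit in that block.

Suppose first that some true feature $i$ has a nonpositive fitted coefficient, so that $V_i\le\frac12\sum_jF_j$. Then either $\sum_jF_j\ge1/2$, which gives $\|F\|_2^2\ge1/(4p)$, or $V_i\le1/4$, which gives $(V_i-\theta_i^*)^2\ge1/16\ge1/(4p)$.

Suppose instead that all four coefficients are positive. The residual $R$ then satisfies $\langle R,e_i\rangle=\lambda$ for $i\le4$, so $\langle R,\bar e\rangle=2\lambda$. Optimality also requires $\langle R,\bar e+f_j\rangle\le\sqrt2\lambda$. Thus $\langle R,f_j\rangle\le0$, that is, $F_j\ge\nu_0\langle\xi,f_j\rangle$.

For every $\lambda$, the error in the block is therefore at least $\min\{1/(4p),\ \nu_0^2\sum_j\langle\xi,f_j\rangle_+^2\}$. By the Paley--Zygmund inequality, the sum exceeds $p/4$ with probability at least $c$. So each block contributes at least $c\nu_0$ in expectation.

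(b) Write the columns of $\Phi$ as the images of the features under a standard Gaussian matrix $G$. If $\theta^*$ solves basis pursuit, there is a dual vector $z$ whose inner product is $1$ with each true column and at most $1$ with every column. As in (a), this forces $\langle Gf_j,z\rangle\le\sqrt2-2<0$ for all $kp/4$ vectors $f_j$. By (F3), this has probability at most $1/2$ when $N\le kp/8$.
\end{proof}

\section{Technical lemmas}

The first two lemmas concern one step, with the design, the set $A_t$ and the parameters $\lambda,a>0$ fixed.

\begin{lemma}\label{lem:step}
The solution $\alpha$ of \eqref{eq:fit} is a smooth function of $y$. For every $y$ and every $i\in[d]$:
\begin{enumerate}
\item[(i)] $\cE_i=b_i\,\partial_ig_i$, and $0\le\cE_i\le b_i^2\min\{1/\lambda,1/w_i\}$.
\item[(ii)] $\sum_j\pi_j(\partial_i\log\pi_j)^2\le\cE_i/\lambda$.
\item[(iii)] $\E\dist\big(x_i,\spn\{x_j:j\in A_{t+1}\}\big)^2\le\lambda\cE_i$, where the expectation is over the new counts.
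\end{enumerate}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:fit} is coercive, and its Hessian $Z^\top Z+\lambda\,\mathrm{diag}(1/w_j)$ is positive definite. So $\alpha$ is the unique solution of
\begin{equation}\label{eq:kkt}
\lambda\asinh(\alpha_j/a)=\langle z_j,y-Z\alpha\rangle,\qquad j\in[d],
\end{equation}
and it is smooth in $y$ by the implicit function theorem. Put $\delta=\partial_i\alpha$ and $R=Px_i-Z\delta$. Differentiating \eqref{eq:kkt} and using $Pz_j=z_j$ gives
\begin{equation}\label{eq:ridge}
\lambda\,\partial_ig_j=\lambda\delta_j/w_j=\langle z_j,R\rangle,\qquad j\in[d].
\end{equation}
These are the normal equations of \eqref{eq:energy}. Hence
\begin{equation}\label{eq:split}
\cE_i=\frac1\lambda\|R\|_2^2+\sum_j\frac{\delta_j^2}{w_j}.
\end{equation}

(i) By \eqref{eq:ridge}, $\sum_j\delta_j^2/w_j=\langle Z\delta,R\rangle/\lambda$. Therefore
\[
\cE_i=\frac{\langle R+Z\delta,R\rangle}{\lambda}=\frac{\langle Px_i,R\rangle}{\lambda}=\frac{b_i\langle z_i,R\rangle}{\lambda}=b_i\,\partial_ig_i .
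\]
The two upper bounds follow by evaluating the objective of \eqref{eq:energy} at $0$ and at $b_ie_i$.

(ii) We have $|\partial_i\log\pi_j|=|\alpha_j\delta_j|/w_j^2\le|\delta_j|/w_j$. The sum is therefore at most $\lambda^{-1}\sum_j\delta_j^2/w_j$, and \eqref{eq:split} applies.

(iii) Each $z_j$ lies in the span of $x_j$ and the columns indexed by $A_t$. Hence the vector
\[
\tilde x=(I-P)x_i+\sum_j\frac{M_j}{\pi_j}\,\delta_jz_j
\]
lies in the span of the columns indexed by $A_{t+1}$. The difference $x_i-\tilde x$ has mean $R$. The counts are independent with $\mathrm{Var}(M_j)=\pi_j$, and $\|z_j\|_2\le1$. By \eqref{eq:split},
\[
\E\|x_i-\tilde x\|_2^2\le\|R\|_2^2+\sum_j\frac{\delta_j^2}{\pi_j}=\lambda\cE_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mass}
Let $y=X\theta+\nu\xi$, where $\theta$ is fixed and supported on $S$, and $\nu\le\lambda$. Then
\[
\E\sum_jw_j\le9ad+\sum_{i\in S}H_a(b_i\theta_i).
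\]
\end{lemma}

\begin{proof}
Put $\alpha^\circ=b\odot\theta$ and $\zeta=\nu Z^\top\xi/\lambda$. Then $PX\theta=Z\alpha^\circ$, and each $\zeta_j$ is a centered Gaussian with variance at most one. Up to an additive constant, the objective in \eqref{eq:fit} equals
\[
\tfrac12\|Z(\alpha-\alpha^\circ)\|_2^2+\lambda\sum_j\big[H_a(\alpha_j)-\zeta_j\alpha_j\big].
\]
Comparing the minimizer with $\alpha^\circ$ gives
\[
\sum_j\big[H_a(\alpha_j)-\zeta_j\alpha_j\big]\le\sum_j\big[H_a(\alpha_j^\circ)-\zeta_j\alpha_j^\circ\big].
\]
The convex conjugate of $H_a$ is $z\mapsto a(\cosh z-1)$. By the Fenchel--Young inequality,
\[
(1+|\zeta_j|)\,|\alpha_j|\le H_a(\alpha_j)+a\cosh(1+|\zeta_j|)-a .
\]
Hence $w_j\le|\alpha_j|+a\le H_a(\alpha_j)-\zeta_j\alpha_j+a\cosh(1+|\zeta_j|)$. Summing over $j$,
\[
\sum_jw_j\le\sum_jH_a(\alpha_j^\circ)-\langle\zeta,\alpha^\circ\rangle+a\sum_j\cosh(1+|\zeta_j|).
\]
The middle term has mean zero, and $\E\cosh(1+|\zeta_j|)\le e\,\E e^{|\zeta_j|}\le2e^{3/2}<9$.
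\end{proof}

\begin{lemma}\label{lem:final}
Let $A$ satisfy \eqref{eq:guarantee}. Let $y=X\theta+\nu\xi$ be a further batch satisfying Assumption~\ref{as:design}, where $\theta$ is supported on $S$ and $\xi$ is independent of $(A,\theta)$. Let $\hat\theta$ be given by \eqref{eq:final}.
\begin{enumerate}
\item[(a)] Suppose that $\nu>0$, $\E\|\theta\|_2^2\le2k$ and $s\ge100m$. With probability at least $0.9$,
\[
\|X(\hat\theta-\theta)\|_2^2\le C\big(\nu^2m+\nu\sqrt L\,kB\big).
\]
\item[(b)] Suppose that $\nu=0$, $\Sigma\succeq I/\kappa$, and $s\ge100m+1000\kappa kB^2$ is an even integer. With probability at least $0.94$, the set $A$ is such that $\hat\theta=\theta$ for every $\theta$ supported on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The coordinates in $A$ are unpenalized, so $(I-P)X\hat\theta=(I-P)y$. Moreover, $\hat\alpha=b\odot\hat\theta$ minimizes $\frac12\|Py-Z\alpha\|_2^2+\mu\|\alpha\|_1$. With probability at least $0.99$ we have $\nu\|Z^\top\xi\|_\infty\le\mu$. On this event, comparison with $\alpha^\circ=b\odot\theta$ gives
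\[
\tfrac12\|Z(\hat\alpha-\alpha^\circ)\|_2^2\le\mu\|\hat\alpha-\alpha^\circ\|_1+\mu\|\alpha^\circ\|_1-\mu\|\hat\alpha\|_1\le2\mu\|\alpha^\circ\|_1 .
\]
Therefore
\[
\|X(\hat\theta-\theta)\|_2^2\le\nu^2\|(I-P)\xi\|_2^2+4\mu\sum_{i\in S}b_i|\theta_i| .
\]
The event $|A|<s$ has probability at least $0.99$, and on it $b_i^2\le2\Delta_i(A)^2$. By \eqref{eq:guarantee} and Cauchy--Schwarz, the right side multiplied by $\one\{|A|<s\}$ has expectation at most $\nu^2m+8\mu kB$. It exceeds twenty times this value with probability at most $0.05$.

(b) Put $q=s/2$. By \eqref{eq:guarantee} and Markov's inequality, with probability at least $1-0.02-0.032$ we have $|A|\le q$ and $16\kappa\sum_{i\in S}\Delta_i(A)^2<q$. On this event, $8\kappa\|b_S\|_2^2<q$. Every $s$-sparse vector $h$ satisfies $\|h\|_2^2\le2\kappa\|Xh\|_2^2$. In particular, $b_j>0$ for $j\notin A$.

Let $h=\hat\theta-\theta$ and $W=\sum_jb_j|h_j|$. Then $Xh=0$, and optimality of $\hat\theta$ gives
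\[
W\le2\sum_{i\in S}b_i|h_i|\le2\|b_S\|_2\|h\|_2 .
\]
If $W=0$, then $h$ is supported on $A$, so $h=0$. Suppose that $W>0$. For $j\notin A$, let $e_j'$ be the vector that agrees with $e_j$ outside $A$ and satisfies $Xe_j'=Px_j$. Then $h=h_0+\sum_{j\notin A}h_je_j'$ for some $h_0$ supported on $A$. Draw indices $j_1,\dots,j_q$ independently with probabilities $b_j|h_j|/W$, and set
\[
\tilde h=h_0+\frac Wq\sum_{u=1}^q\frac{\sign(h_{j_u})}{b_{j_u}}\,e'_{j_u}.
\]
This vector is $s$-sparse and has mean $h$. Since $Xh=0$ and $\|Xe_j'\|_2=b_j$, we have $\E\|X\tilde h\|_2^2\le W^2/q$. Consequently,
\[
\|h\|_2^2\le\E\|\tilde h\|_2^2\le\frac{2\kappa W^2}{q}\le\frac{8\kappa\|b_S\|_2^2}{q}\,\|h\|_2^2 .
\]
The last factor in front of $\|h\|_2^2$ is smaller than one, so $h=0$.
\end{proof}

\section{Solving the reweighted problem}\label{app:solve}

Apply \eqref{eq:irls} to the design $Z$ and write $\alpha=u\odot v$. The least-squares step solves $\lambda\alpha_j/v_j^2=\langle z_j,y-Z\alpha\rangle$ for all $j$. Take $\psi(u,v)^2=uv/\asinh(uv/a)$, with the value $a$ at $uv=0$. At a fixed point, $\alpha_j/v_j^2=\asinh(\alpha_j/a)$, so these equations become \eqref{eq:kkt}. The minimizer of \eqref{eq:fit} is therefore the unique fixed point of this instance of lin-RFM, in agreement with \cite[Theorem 1]{rbd}.

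The running-time claims, which are in the real-arithmetic model, do not rely on the speed of that iteration. The minimizer satisfies $\lambda\sum_jH_a(\alpha_j)\le\frac12\|y\|_2^2$. Since $|x|\le H_a(x)+a$, it lies in the box $\|\alpha\|_\infty\le R_0=a+\|y\|_2^2/(2\lambda)$. On this box the objective is strongly convex with modulus $\lambda/(R_0+a)$. The ellipsoid method therefore finds $\alpha$ to accuracy $\eta$ in time polynomial in $n$, $d$, and the logarithms of $R_0$, $1/a$, $1/\lambda$ and $1/\eta$.

The algorithm uses $\alpha$ only through the Poisson rates $w_j/\lambda$. An error of $\eta$ in each coordinate changes the law of the counts by at most $d\eta/\lambda$ in total variation, so approximate solutions suffice. Each step also needs one orthogonal projection. The final fit \eqref{eq:final} is a convex quadratic program or a linear program.

\end{document}
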